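# A sharp threshold on the correlation length for computer code validation via mixture model estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A computer code can be validated by embedding the pure code and the discrepancy-corrected code in a mixture and estimating the weight $\alpha$ of the pure code. Kamary et al. (2019) found by simulation that this identifies a Gaussian process discrepancy only when its correlation length is not too small. We determine the asymptotic threshold, with its constant.

We consider a linear code, Gaussian noise, and a discrepancy drawn from the model with a fixed variance ratio. The correlation may be exponential, Matérn or Gaussian, in any fixed input dimension $p$. The design must satisfy regularity conditions that hold for grids, uniform random designs and grids with duplicated runs. The priors are the original ones: improper on the shared parameters, symmetric Beta on $\alpha$, and $\mathcal B(b_1,b_2)$ on the correlation length.

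Let $I_n$ be minus half the log-determinant of the correlation matrix of the $n$ measurements, and let $r_n$ be the smallest nonzero distance in the design. The posterior of $\alpha$ concentrates at $0$ if $I_n$ exceeds $b_1\log(1/r_n)$ by a fixed factor. It concentrates at $1$, validating a wrong code, if $I_n$ falls short by a fixed factor. When $I_n=O(\log n)$, the posterior is carried by the two ends of $[0,1]$, their log-odds equal the log Bayes factor up to $o(\log n)$, and Gibbs sampling needs superpolynomial time to pass between them.

For the exponential correlation, the critical length is of order $n^{-1/p}/\log n$ on a grid and $(n^{-2}\log n)^{1/p}$ on a random design. Duplicating an explicit multiple of $\log n$ grid points removes the threshold.

## 1 Introduction

A computer code that stands in for a physical system has to be checked against field measurements. In the framework of Kennedy and O'Hagan (2001), a measurement is the sum of the code output, a discrepancy function with a Gaussian process prior, and noise. Bayarri et al. (2007) base validation on tolerance bounds for predictions. Damblin et al. (2016) treat it as a choice, made with a Bayes factor, between the models with and without discrepancy.

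Kamary et al. (2014) proposed replacing the Bayes factor by the posterior distribution of the weight in a mixture of the competing models. Building on Rousseau and Mengersen (2011), they proved consistency for i.i.d. data and regular finite-dimensional models. For embedded models they also showed that a test based on the weight avoids the logarithmic loss of the Bayes factor.

Kamary et al. (2019) brought this method to code validation by conditioning on the discrepancy. Their main finding is empirical. The discrepancy is identified unless its correlation length is too small. For very short lengths the noise level is overestimated, and the posterior of the weight may pile up at both $0$ and $1$. Soleimani et al. (2026) report the same difficulty and bound the prior on the correlation length away from zero. Neither paper gives a theoretical threshold. The i.i.d. theory cannot supply one, because the data are dependent and the pure code appears twice in the mixture: once at weight $1$, and again at weight $0$ with a vanishing correlation length.

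Related questions have been studied for purely Gaussian models. Tang et al. (2021) prove that the noise variance is identifiable when the correlation length is fixed. Anandkumar et al. (2009) and Arias-Castro et al. (2018) study tests of white noise against Gaussian Markov fields. The value of close pairs for separating noise from short-range variation is well known in geostatistical design (Diggle and Lophaven, 2006; Chipeta et al., 2017). These works do not describe the posterior of a mixture weight.

We show that the verdict of the mixture is decided by comparing two explicit numbers. One measures the dependence between the measurements. The other is the prior cost of a correlation length as short as the smallest spacing in the design. Near the threshold the weight behaves like the Bayes factor it was meant to replace, and inherits the paradox of Lindley (1957). The proof follows the scheme of tests and prior mass due to Schwartz (1965). The main work is to make both ingredients exact up to factors $n^{o(1)}$, at both ends of the mixture.

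Section 2 describes the models and assumptions. Section 3 states the results and their consequence for MCMC. Section 4 computes the threshold for three designs and compares it with the published simulations. The two theorems are proved in Appendix A.

## 2 Models in competition

The inputs $x_1,\dots,x_n\in[0,1]^p$ may depend on $n$ and may be repeated. The code is $g(x)\theta$, where $\theta\in\mathbb R^d$ and the row vector $g$ is continuous. Let $G$ be the matrix with rows $g(x_i)$, and let $\mathbb I$ be the identity matrix. The encompassing model is
$$
\mathfrak M_\alpha:\qquad y_i=g(x_i)\theta+\zeta_i\,\delta(x_i)+\lambda e_i,\qquad \delta(x_i)=\lambda k^{-1/2}w_i. \tag{1}
$$
Here $e\sim\mathcal N(0,\mathbb I)$, $w\sim\mathcal N(0,R_\gamma)$ with $(R_\gamma)_{ij}=K((x_i-x_j)/\gamma)$, and the $\zeta_i$ are i.i.d. Bernoulli$(1-\alpha)$. The three vectors are independent. The pure code $\mathfrak M_0$ is the case $\alpha=1$, and the corrected code $\mathfrak M_1$ is the case $\alpha=0$.

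We assume the following about the correlation function, for some $c_0\ge1$.

**(K)** $K$ is continuous and positive, $K(0)=1$, and the Fourier transform $\hat K$ is positive and nonincreasing along rays. For $x\ne0$,
$$
K(x)\le c_0e^{-|x|/c_0},\qquad \Big|\tfrac{d}{dt}\log K(tx)\big|_{t=1}\Big|\le c_0\big(|x|^{1/c_0}+|x|^2\big).
$$

This covers the exponential, Matérn and Gaussian correlations, in isotropic or product form.

Let $r_n$ be the smallest nonzero distance between two inputs. Let $N(t)$ be the number of pairs $i<j$ with $|x_i-x_j|\le t$. We assume the following about the design, for large $n$.

- **(D1)** The empirical distribution of the inputs converges weakly to a law $\mu$ with a density, and $\int g^Tg\,d\mu$ is invertible.
- **(D2)** For some $h_n=n^{-1/p+o(1)}$, each cell of the partition of $[0,1]^p$ into cubes of side $h_n$ contains between $1$ and $n^{o(1)}$ inputs.
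- **(D3)** $r_n\ge n^{-c_0}$, and for each $\eta>0$ there is $c>0$ with $N(n^\eta r_n)\ge n^c$.
- **(D4)** There are $m_0\ge2$ and $c_1>0$ such that $N(t)\ge n^{c_1}$ whenever more than $m_0$ inputs lie in a set of diameter at most $t$.

The first two conditions say that the design fills the domain. The last two say that neither the closest distinct pair nor a large clump is an isolated accident. They imply $\log(1/r_n)\asymp\log n$.

## 3 Bayesian analysis of the mixture model

### 3.1 Prior choice

The shared parameters have the improper prior $\pi(\theta,\lambda)=1/\lambda$. Independently, $\alpha\sim\mathcal B(a_0,a_1)$, $\gamma\sim\mathcal B(b_1,b_2)$, and $k$ has a positive continuous density on $(0,1)$. Kamary et al. (2019) use $a_0=a_1$.

We write $\Pi$ for the prior of $(\alpha,k,\gamma)$ and $\Pi(\cdot\mid y)$ for the posterior. We write $B_n$ for the Bayes factor of $\mathfrak M_1$ against $\mathfrak M_0$, computed with the same improper prior in both models.

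### 3.2 The threshold

Let the data come from $\mathfrak M_1$ with fixed $\theta^*$, $\lambda^*$ and $k^*\in(0,1)$, and with any sequence $\gamma^*=\gamma_n^*\in(0,1)$. Probabilities refer to the discrepancy and the noise jointly. Define
$$
\Sigma=\frac{k^*\mathbb I+R_{\gamma^*}}{1+k^*},\qquad I_n=-\frac12\log\det\Sigma,\qquad L_n=b_1\log\frac1{r_n}+\frac{a_0-a_1}{2}\log n. \tag{2}
$$
Thus $\Sigma$ is the correlation matrix of the measurements, and $I_n$ is the Kullback–Leibler divergence of $\mathcal N(0,\Sigma)$ from $\mathcal N(0,\mathbb I)$. For any family $\mathcal P$ of disjoint pairs of indices, Fischer's determinant inequality gives
$$
I_n\ge-\frac12\sum_{\{i,j\}\in\mathcal P}\log(1-\Sigma_{ij}^2). \tag{3}
$$

We say that a posterior *concentrates at* a point if the mass of every neighbourhood of that point tends to one in probability.

**Theorem 1.** *Assume (K), (D1)–(D4) and the priors of Section 3.1. Let the data come from $\mathfrak M_1$ as above.*

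*(a) If $\liminf (I_n-L_n)/\log n>0$, the posterior of $\alpha$ concentrates at $0$.*

*(b) If $\limsup (I_n-L_n)/\log n<0$, the posterior of $\alpha$ concentrates at $1$, and that of $\lambda$ concentrates at $\lambda^*(1+1/k^*)^{1/2}$.*

*If instead the data come from $\mathfrak M_0$ and $\liminf L_n/\log n>0$, the posterior of $\alpha$ concentrates at $1$.*

The next result describes the posterior below and around the threshold.

**Theorem 2.** *Under the same assumptions, let the data come from $\mathfrak M_1$ with $I_n=O(\log n)$.*

*(a) For all $\eta,D>0$, with probability tending to one,*
$$\Pi\big(\min(\alpha,1-\alpha)>n^{-1/2+\eta}\mid y\big)\le n^{-D}.$$

*(b) The posterior odds and the Bayes factor satisfy*
$$
\log\frac{\Pi(\alpha\le1/2\mid y)}{\Pi(\alpha>1/2\mid y)}=I_n-L_n+o_P(\log n),\qquad
\log B_n=I_n-b_1\log\frac1{r_n}+o_P(\log n).
$$

*(c) If $I_n\to\infty$, there is a test of $\mathfrak M_0$ against the alternative $(k^*,\gamma^*)$, with $\theta$ and $\lambda$ unknown, whose two error probabilities tend to zero. If $I_n$ is bounded, there is no such test.*

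**Proof:** See Appendix A. $\square$

For a symmetric prior on $\alpha$, the two expansions in (b) coincide. In the range $1\ll I_n\ll\log n$ the discrepancy is then detectable, yet both procedures validate the code.

An asymmetric prior on $\alpha$ moves the threshold at first order. Without repeated inputs, data from $\mathfrak M_0$ are asymptotically indistinguishable from the case $\gamma^*\le r_n/\log^2n$. On such designs, a prior with $\limsup L_n/\log n<0$ therefore rejects a perfect code.

### 3.3 MCMC algorithm

The samplers of Kamary et al. (2019) and Soleimani et al. (2026) update $\alpha$ from its full conditional, which is $\mathcal B(a_0+n-\sum_i\zeta_i,\ a_1+\sum_i\zeta_i)$.

**Corollary.** *In the setting of Theorem 2, consider any sampler whose moves each preserve the joint posterior, and which changes $\alpha$ only by one draw per sweep from this full conditional. Start it from the posterior conditioned on $\alpha\le1/2$, or on $\alpha>1/2$. For every $D$, the probability that $\alpha$ crosses $1/2$ within $n^D$ sweeps tends to zero in probability.*

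**Proof:** At stationarity, the values of $\alpha$ before and after its update are conditionally independent draws from one Beta law whose parameters sum to more than $n$. They differ by more than $1/4$ with probability at most $Ce^{-cn}$. A crossing in a given sweep thus has stationary probability at most $\Pi(1/4\le\alpha\le3/4\mid y)+Ce^{-cn}$.

By Theorem 2(b), with probability tending to one, the initial law has density at most $n^C$ with respect to the posterior. Theorem 2(a) and a union bound over the sweeps finish the proof. $\square$

In this regime the verdict of a run of polynomial length is set by the mode in which it starts, even when the posterior favours the other mode.

## 4 Illustration

Throughout this section $a_0=a_1$.

**Example 4.1 (Regular grid).** Take the grid of spacing $r_n=n^{-1/p}$ and $K(x)=e^{-|x|}$. The geometric conditions in (D1)–(D4) are immediate, and $L_n=(b_1/p)\log n$. Let $\rho=e^{-r_n/\gamma^*}/(1+k^*)$ be the correlation between neighbouring measurements, and suppose $n\rho^2/\log n\to\ell\in[0,\infty]$.

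If $\ell=\infty$, then $I_n/\log n\to\infty$ by (3). If $\ell<\infty$, the operator norm of $\Sigma-\mathbb I$ tends to zero and nearest neighbours dominate its Frobenius norm, so
$$I_n\sim\tfrac14\|\Sigma-\mathbb I\|_F^2\sim \tfrac12\,pn\rho^2.$$
Hence the discrepancy is identified if $\ell>2b_1/p^2$ and missed if $\ell<2b_1/p^2$. The critical length is
$$
\gamma_c=\frac{2\,n^{-1/p}}{\log\big(p^2n\,/\,\{2b_1(1+k^*)^2\log n\}\big)}. \tag{4}
$$

The simulations of Kamary et al. (2019) have $p=1$ and $k^*=0.1$. With a uniform prior on $\gamma$, formula (4) gives $\gamma_c\approx0.024$ for $n=50$. This lies in the range where they see $\alpha$ rise and $\lambda$ overestimated. For $n=100$ it gives $\gamma_c\approx0.009$, and their example of a posterior piled up at both ends has $\gamma^*=0.01$. Since (4) is asymptotic, this agreement is only indicative.

**Example 4.2 (Random design).** Let the inputs be i.i.d. uniform. For $t\le1$, the count $N(t)$ has mean of order $n^2t^p$ and variance $O(n^2t^p+n^3t^{2p})$. Hence $r_n=n^{-2/p+o_P(1)}$. With probability tending to one, no three inputs lie in a set of diameter $t_0=n^{-7/(4p)}$, while $N(t_0)\asymp n^{1/4}$.

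Taking $h_n^p\asymp n^{-1}\log^2n$, every subsequence therefore has a further subsequence along which the design conditions hold almost surely. This suffices for statements in probability.

Suppose $n^2\gamma^{*p}/\log n\to\ell$. If $\ell=\infty$, then $I_n/\log n\to\infty$ in probability, by (3) applied to the pairs within distance $\min(\gamma^*,t_0/2)$. If $\ell<\infty$, then with probability tending to one $\Sigma$ is block diagonal with blocks of size at most two, apart from entries smaller than any power of $n$. So
$$I_n=-\tfrac12\sum_{i<j}\log(1-\Sigma_{ij}^2)+o_P(1).$$
The sum has variance $O(\log n)$, and its mean gives
$$
\frac{I_n}{\log n}\to\frac{\ell\, c_K}{4},\qquad c_K=-\int_{\mathbb R^p}\log\Big(1-\frac{K(x)^2}{(1+k^*)^2}\Big)dx .
$$
Since $L_n\sim(2b_1/p)\log n$, the critical length is
$$
\gamma_c=\Big(\frac{8b_1\log n}{p\,c_K\,n^2}\Big)^{1/p}.
$$
Up to logarithms, this is the square of the value for a grid.

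**Example 4.3 (Duplicated runs).** Measure twice at $m_n=o(n)$ sites of a grid, and put $\iota=-\frac12\log\{1-(1+k^*)^{-2}\}$. By (3), $I_n\ge\iota m_n$ for every $\gamma^*$. Moreover $I_n=\iota m_n+o(1)$ when $\gamma^*\le r_n/\log^2n$. Therefore, if
$$
\liminf\frac{m_n}{\log n}>\frac{b_1}{p\,\iota},
$$
the discrepancy is identified uniformly over all $\gamma^*\in(0,1)$. If $\limsup m_n/\log n$ is below this constant, sufficiently short correlation lengths are missed.

## Conclusion

Whether the mixture identifies a code error depends on the correlation length through the single quantity $I_n$, to be compared with $L_n$. The same length can be far too short for a grid and ample for a random design. A logarithmic number of duplicated measurements removes the restriction on the correlation length.

Bounding the prior on $\gamma$ away from zero does not have that effect. With $\gamma\sim\mathcal U(0.1,1)$ and the other priors unchanged, the posterior of $\alpha$ concentrates at $1$ whenever $I_n=O(\log n)$, by Lemmas 2 and 4(c) below.

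We have not treated the critical window $I_n-L_n=o(\log n)$, nonlinear codes, or misspecified noise and correlation families.

## References

- Anandkumar, A., Tong, L. and Swami, A. (2009). Detection of Gauss–Markov random fields with nearest-neighbor dependency. *IEEE Trans. Inform. Theory* 55. arXiv:0706.1588.
- Arias-Castro, E., Bubeck, S., Lugosi, G. and Verzelen, N. (2018). Detecting Markov random fields hidden in white noise. *Bernoulli* 24. arXiv:1504.06984.
- Bayarri, M. J. et al. (2007). A framework for validation of computer models. *Technometrics* 49.
- Berger, J. O., Pericchi, L. R. and Varshavsky, J. A. (1998). Bayes factors and marginal distributions in invariant situations. *Sankhyā A* 60.
- Chipeta, M., Terlouw, D., Phiri, K. and Diggle, P. (2017). Inhibitory geostatistical designs for spatial prediction taking account of uncertain covariance structure. *Environmetrics* 28. arXiv:1605.00104.
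- Damblin, G., Keller, M., Barbillon, P., Pasanisi, A. and Parent, É. (2016). Bayesian model selection for the validation of computer codes. *Qual. Reliab. Eng. Int.* 32.
- Diggle, P. and Lophaven, S. (2006). Bayesian geostatistical design. *Scand. J. Statist.* 33.
- Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.
- Kamary, K., Keller, M., Barbillon, P., Gœury, C. and Parent, É. (2019). Computer code validation via mixture model estimation. arXiv:1903.03387.
- Kamary, K., Mengersen, K., Robert, C. P. and Rousseau, J. (2014). Testing hypotheses via a mixture estimation model. arXiv:1412.2044.
- Kennedy, M. C. and O'Hagan, A. (2001). Bayesian calibration of computer models. *J. R. Stat. Soc. B* 63.
- Lindley, D. V. (1957). A statistical paradox. *Biometrika* 44.
- Rousseau, J. and Mengersen, K. (2011). Asymptotic behaviour of the posterior distribution in overfitted mixture models. *J. R. Stat. Soc. B* 73.
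- Schwartz, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* 4.
- Soleimani, N., Barbillon, P., Kamary, K. and Keller, M. (2026). Computer code validation via mixture model estimation. arXiv:2609.27619.
- Tang, W., Zhang, L. and Banerjee, S. (2021). On identifiability and consistency of the nugget in Gaussian spatial process models. *J. R. Stat. Soc. B* 83. arXiv:1908.05726.

## Appendix A. Proof of Theorems 1 and 2

### A.1 Reduction to the standardized residuals

Let $\hat\theta$ be the least-squares estimator and $P$ the projection with $Py=y-G\hat\theta$. Put $\hat\sigma^2=|Py|^2/n$ and $z=Py/\hat\sigma$.

The law $Q_\omega$ of $z$ depends only on $\omega=(\alpha,k,\gamma)\in\Omega=[0,1]\times(0,1)^2$. Let $Q_0$ be its law under $\mathfrak M_0$, which is uniform on a sphere, and let $Q_*$ be its true law. Write $q_\omega$ and $q_*$ for densities with respect to $Q_0$.

We use the invariance argument of Berger et al. (1998). Let $f_\omega>0$ be the density of $Py$ on the range of $P$ when $\lambda=1$. Integrating out $\theta$ and substituting $s=|Py|/\lambda$ gives
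$$
\iint p(y\mid\theta,\lambda,\omega)\frac{d\theta\,d\lambda}{\lambda}
=\frac{|Py|^{d-n}}{\det(G^TG)^{1/2}}\int_0^\infty s^{n-d-1}f_\omega(sz/\sqrt n)\,ds. \tag{5}
$$
The last integrand is the density of $Py$ in polar coordinates. So the ratio of (5) to its value under $\mathfrak M_0$ is $q_\omega(z)$. Consequently
$$
\Pi(\mathcal A\mid y)=\frac{M(\mathcal A)}{M(\Omega)},\qquad M(\mathcal A)=\int_{\mathcal A}q_\omega(z)\,d\Pi,\qquad B_n=\int q_{(0,k,\gamma)}(z)\,d\Pi .
$$
Since $M(\Omega)$ has $Q_0$-mean one, the posterior is almost surely proper. For an event $T$ determined by $z$, Fubini's theorem gives
$$
\mathbb E_*\Big[\mathbf 1_T\frac{M(\mathcal A)}{q_*}\Big]=\int_{\mathcal A}Q_\omega(T)\,d\Pi, \tag{6}
$$
$$
\mathbb E_*\Big|\frac{M(\mathcal A)}{\Pi(\mathcal A)q_*}-1\Big|\le2\sup_{\omega\in\mathcal A}\|Q_\omega-Q_*\|_{TV}. \tag{7}
$$

**Conventions.** Put $\varepsilon=1-\alpha$ and $v=1/k>1$. Under $\omega$ we take $y=e+u$, with $u_i=\sqrt v\,\zeta_iw_i$. Under the truth we take $y\sim\mathcal N(0,\Sigma)$ unless stated otherwise.

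A sequence is *negligible* if it is $O(n^{-D})$ for every $D$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. As in random matrix theory, $X\prec Y$ or $X=O_\prec(Y)$ means that $|X|\le n^\tau Y$ w.o.p. for every $\tau>0$. All such statements are uniform over the values of $\omega$ under consideration.

We use two standard facts repeatedly.

- A polynomial $X$ of bounded degree in Gaussian variables satisfies $X-\mathbb EX\prec(\operatorname{Var}X)^{1/2}$, by hypercontractivity (Janson, 1997, Chapter 5).
- A sum $X$ of independent variables in $[0,b]$ satisfies $X-\mathbb EX\prec b+(b\,\mathbb EX)^{1/2}$, by Bernstein's inequality.

Let $\kappa(\gamma)$ be the largest row sum of $R_\gamma$. Then
$$
\kappa(\gamma)\prec1+n\gamma^p,\qquad R_\gamma\succeq\gamma^pR_1. \tag{8}
$$
The first bound follows by summing the decay bound in (K) over the cells of (D2). The second holds because $K(\cdot/\gamma)$ has Fourier transform $\gamma^p\hat K(\gamma\xi)\ge\gamma^p\hat K(\xi)$.

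By (D1), $|G\hat\theta|_\infty\le C|\hat\theta|$ and $|\hat\theta|\le C|G^Ty|/n\le C|y|/\sqrt n$. Since $u=\hat\sigma z+G\hat\theta-e$, it follows that
$$
|u|_\infty\prec1+|u|/\sqrt n\qquad\text{on the event }\{|z|_\infty\le\log n\}. \tag{9}
$$
Finally, by walking through adjacent cells of (D2), we number the inputs so that $|x_{i+1}-x_i|\le Ch_n$.

### A.2 Geometry of the design

For $J\subset\{1,\dots,n\}$, put $I(J)=-\frac12\log\det\Sigma_J$. Adding an index to $J$ increases $I(J)$ by minus half the logarithm of a conditional variance, and this variance lies in $[k^*/(1+k^*),1]$. So $I(J)$ is increasing in $J$, with bounded increments.

Call $J$ *sparse* if every set of diameter at most $\gamma^*$ contains at most $m_0$ of its inputs. For such a set, put
$$
E=\Sigma_J-\mathbb I,\qquad A=\mathbb I-\Sigma_J^{-1}=\Sigma_J^{-1}E,\qquad H=\Big\{i:\sum_jE_{ij}>n^{-1/10}\Big\},
$$
and extend $E$ and $A$ by zeros outside $J$. Let $\mathcal G$ be the graph joining the indices in $J$ whose inputs lie within $\gamma^*\log^2n$ of each other. Its degrees are $O(\log^{2p}n)$, and the entries of $E$ off $\mathcal G$ are negligible.

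**Lemma 1.**

*(a) If $J$ is sparse, then $E$ has bounded row sums and $I(J)\asymp\|E\|_F^2$. If also $I(J)=O(\log n)$, then $|H|\prec n^{1/5}$ and $\|AG\|_F\prec1$.*

*(b) If $\gamma^*=O(h_n)$, then either the whole design is sparse, or it has a sparse subset with $I(J)\ge n^c$.*

*(c) If $I_n=O(\log n)$, then for large $n$ we have $\gamma^*\le h_n$ and the whole design is sparse.*

**Proof:** (a) Sparsity and exponential decay bound the row sums. The eigenvalues $t_j$ of $\Sigma_J$ thus lie in a fixed compact subset of $(0,\infty)$. Since $\operatorname{tr}E=0$,
$$2I(J)=\sum_j(t_j-1-\log t_j)\asymp\sum_j(t_j-1)^2.$$
When $I(J)=O(\log n)$, the Cauchy–Schwarz inequality on $\mathcal G$ gives $\sum_i(\sum_jE_{ij})^2\prec1$. This bounds $|H|$. Since $E$ has nonnegative entries and $g$ is bounded, it also gives $\|AG\|_F\le C\|EG\|_F\prec1$.

(b) If the design is not sparse, (D4) gives $N(\gamma^*)\ge n^{c_1}$. By (D2), each input has at most $n^{o(1)}$ others within distance $3\gamma^*$. We can therefore select greedily $n^{c_1-o(1)}$ pairs of diameter at most $\gamma^*$, any two of them more than $\gamma^*$ apart. Their union is sparse and has $\|E\|_F^2\ge n^{c_1-o(1)}$.

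(c) If $\gamma^*>h_n$, then (3) applied to consecutive inputs gives $I_n\ge cn$. So $\gamma^*\le h_n$, and (b) applies. $\square$

### A.3 Localization of the posterior

Fix $0<\eta\le1/100$ and set
$$
\mathcal A_1=\{\varepsilon\le n^{-1/2+\eta}\},\qquad \mathcal A_0=\{\alpha\le n^{-1/2+\eta}\},\qquad \mathcal A_0'=\mathcal A_0\cap\{\gamma\le n^\eta r_n\}.
$$

**Lemma 2.** *Let $\gamma^*=O(h_n)$ and $D>0$. There is an event $T$ with $Q_*(T)\to1$ and, for large $n$, $Q_\omega(T)\le n^{-D}$ for all $\omega\notin\mathcal A_0\cup\mathcal A_1$. If $I_n=O(\log n)$, or if $Q_*$ is replaced by $Q_0$, the same holds with $\mathcal A_0'$ in place of $\mathcal A_0$.*

**Proof:** Under the truth $\kappa(\gamma^*)\prec1$, so
$$
\hat\theta\prec n^{-1/2},\qquad \hat\sigma^2-1\prec n^{-1/2}. \tag{10}
$$
All estimates under $Q_*$ below also hold under $Q_0$, on replacing $R_{\gamma^*}$ by $\mathbb I$.

*Step 1: contrasts.* Choose continuous functions $f_1,\dots,f_m$ that are orthonormal in $L^2(\mu)$ and orthogonal to the components of $g$. Identify them with their vectors of values at the inputs. Then $|Pf_l-f_l|_\infty\to0$. The event
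$$T_1=\Big\{\max_l|f_l^Tz|\le n^{1/2+\eta/8}\Big\}$$
has $Q_*$-probability tending to one, because $\operatorname{Var}_*\{(Pf_l)^Ty\}\prec n$.

Suppose $n\varepsilon^2\gamma^p\ge n^{\eta/2}$. Then $n\varepsilon\ge\sqrt n$, so the measure giving mass $\zeta_i/(n\varepsilon)$ to $x_i$ lies w.o.p. in any fixed weak neighbourhood of $\mu$. The matrix with entries
$$\iint f_l(x)f_{l'}(x')K(x-x')\,d\mu(x)\,d\mu(x')$$
is positive definite, since $\hat K>0$. By (8), w.o.p. the Gaussian vector $((Pf_l)^Ty)_{l\le m}$ therefore has covariance at least $cv\gamma^pn^2\varepsilon^2\,\mathbb I$ given $\zeta$.

On $T_1$, its coordinates are at most $n^{\eta/8}|y|\prec n^{\eta/8}\sqrt{nv}$ in absolute value. Bounding its density by the maximum gives $Q_\omega(T_1)=O(n^{-m\eta/9})$. We choose $m$ with $m\eta/9>D$.

*Step 2: kurtosis.* Suppose $\varepsilon\ge n^{-1/2}$ and
$$\nu^2:=\frac1{n\varepsilon}+\frac{\kappa(\gamma)}n\le n^{-c}.$$
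Let $\hat\varepsilon=1-\hat\alpha=n^{-1}\sum_i\zeta_i$. Bernstein's inequality gives $\hat\varepsilon\in[\varepsilon/2,2\varepsilon]$ w.o.p. Applied to each row of $R_\gamma$, it also gives $\zeta^TR_\gamma\zeta\prec n^2\varepsilon^2\nu^2$.

Put $s^2=1+\hat\varepsilon v$ and $X=\hat\varepsilon v^2/s^4$. Since $1/2\le v/s^2\le1/\hat\varepsilon$, we have $\hat\varepsilon/4\le X\le1/\hat\varepsilon$. Given $\zeta$, the empirical second and fourth moments of $y$ have means $s^2$ and $3s^4(1+\hat\alpha X)$.

For $j=2,4$, the conditional variance of $n^{-1}\sum_iy_i^j$ is at most $Cn^{-2}(n+v^j\zeta^TR_\gamma\zeta)$. The same bound with $j=1$ applies to the coordinates of $G^Ty/n$. After division by $s^j$, the fluctuations are thus
$$O_\prec\big(n^{-1/2}+\varepsilon\nu(v/s^2)^{j/2}\big).$$
For $j=4$ this is $O_\prec(n^{-1/2}+\nu X)$. For $j=1,2$ it is $O_\prec(b)$, where $b=n^{-1/2}+\nu\min(1,X)$.

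Subtracting $G\hat\theta$ and replacing $s$ by $\hat\sigma$ therefore changes the normalized fourth moment by $O_\prec((1+X)b)$. As $\nu\ge n^{-1/2}$, we obtain
$$
\frac1n\sum_iz_i^4-3=3\hat\alpha X+O_\prec(n^{-1/2}+\nu X). \tag{11}
$$
Let $T_2$ be the event that the left side is at most $n^{-1/2+\eta/8}$. Under the truth $\hat\alpha=0$, $X\le1$ and $\nu\prec n^{-1/2}$, so $Q_*(T_2)\to1$.

Now take $\omega\notin\mathcal A_1$ not covered by Step 1, so that $n\varepsilon^2\gamma^p<n^{\eta/2}$. Then $\gamma^p<n^{-3\eta/2}$ and $\nu\prec n^{-3\eta/4}$, so (11) applies.

- If $\varepsilon\le1/2$, then w.o.p. $\hat\alpha\ge1/3$ and $X\ge n^{-1/2+\eta}/8$. So $T_2$ fails w.o.p.
- If $\varepsilon>1/2$, then $\gamma^p<4n^{-1+\eta/2}$, $\nu\prec n^{-1/2+\eta/4}$, and $X\asymp1$ w.o.p. If also $\alpha>n^{-1/2+\eta}$, then $\hat\alpha\ge\alpha/2$ w.o.p., and again $T_2$ fails w.o.p.

Thus $T_1\cap T_2$ excludes every $\omega$ outside
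$$
\mathcal A_1\cup\big(\mathcal A_0\cap\{\gamma^p\le n^{-1+\eta}\}\big), \tag{12}
$$
which proves the first claim.

*Step 3: close pairs.* Let $I_n=O(\log n)$. Put $\bar\gamma=n^\eta r_n$ and $N=N(\bar\gamma)$, so that $N\ge n^c$ by (D3). Apply (12) with $\eta'=\min(\eta,c/8)$ in place of $\eta$. It remains to exclude the parameters with
$$\alpha\le n^{-1/2+\eta'},\qquad \bar\gamma^p<\gamma^p\le n^{-1+\eta'},$$
and we may assume that there are some.

Let $W$ be the adjacency matrix of the $N$ pairs. By (8), the row sums of $W$, $R_\gamma$ and $\Sigma$ are $O_\prec(N^{1/8})$. If $y'$ is centred Gaussian with covariance $V$ of operator norm $O_\prec(N^{1/8})$, then
$$
y'^TPWPy'=\operatorname{tr}(WV)+O_\prec(N^{5/8}).
$$
Indeed, $W-PWP$ has rank at most $2d$, and the standard deviation is at most $\sqrt2\,\|W\|_F\|V\|_{op}$.

Under the truth, $\operatorname{tr}(W\Sigma)\le\|W\|_F\|\Sigma-\mathbb I\|_F\prec\sqrt N$ by Lemma 1. So $T_3=\{z^TWz\le N^{3/4}\}$ has $Q_*$-probability tending to one.

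Under $\omega$, Bernstein's inequality shows that $O_\prec(N^{1/8}+\alpha N)$ of the pairs contain an index with $\zeta_i=0$. Take $y'=y/\sqrt{1+v}$ and condition on $\zeta$. Each remaining pair contributes at least a positive constant to $\operatorname{tr}(WV)$, so $\operatorname{tr}(WV)\ge c'N$ w.o.p. Since $\hat\sigma^2\prec1+v$, the event $T_3$ fails w.o.p. $\square$

### A.4 Upper bound near $\alpha=1$

The next lemma says that a small fraction of biased observations does not help the pure code to imitate the true dependence, whatever the values of $k$ and $\gamma$.

**Lemma 3.** *Let $\gamma^*=O(h_n)$, and let $J$ be sparse with $I(J)=O(\log n)$. The event*
$$
T'=\Big\{z^TAz\ge-\eta\log n,\quad |z|_\infty\le\log n,\quad \max_{i\in H}z_i^2\le\tfrac12\log n\Big\}
$$
*satisfies $Q_*(T')\to1$ and, for large $n$, $\sup_{\omega\in\mathcal A_1}Q_\omega(T')\le n^\eta e^{-I(J)}$.*

**Proof:** We have
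$$
\hat\sigma^2z^TAz=y^TAy-2\hat\theta^T(AG)^Ty+\hat\theta^TG^TAG\hat\theta, \tag{13}
$$
and $\|G^TAG\|\prec\sqrt n$ by Lemma 1.

Under the truth, $y^TAy$ has mean $\operatorname{tr}E=0$ and variance $2\|E\|_F^2=O(\log n)$. Also $(AG)^Ty\prec1$. By (10), $z^TAz=y^TAy+o_P(1)$, so the first condition in $T'$ holds with probability tending to one. The other two follow from (10), a union bound and $|H|\prec n^{1/5}$.

Now let $\omega\in\mathcal A_1$. The set $S=\{i:\zeta_i=1\}$ has $|S|\prec n^{1/2+\eta}$. Since $|u|\le|S|^{1/2}|u|_\infty$, (9) gives $|u|_\infty\prec1$ on $T'$. Hence, on $T'$,
$$
\hat\theta\prec n^{-1/2+\eta},\qquad\hat\sigma^2-1\prec n^{-1/2+\eta},\qquad (AG)^Ty\prec n^{1/4+\eta/2}. \tag{14}
$$
By (13) and (14), up to an event of negligible probability, $T'$ implies that $y$ belongs to
$$
\mathcal E=\Big\{y^TAy\ge-\eta\log n-1,\quad\max_{i\in H}y_i^2\le\tfrac12\log n+1\Big\}.
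$$

Let $u'$ be $u$ with its coordinates in $H$ set to zero. The edges of $\mathcal G$ split into $O(\log^{2p}n)$ matchings. In each matching, the number of edges inside $S$ is binomial with mean at most $n\varepsilon^2\le n^{2\eta}$. The entries of $E$ in rows outside $H$ are at most $n^{-1/10}$. So $u'^TEu'\prec n^{2\eta-1/10}$ on $T'$, and it suffices to bound
$$\mathbb P(y\in\mathcal E,\ u'^TEu'\le1).$$

Condition on $w$ and $(\zeta_i)_{i\notin H}$. This fixes $u'$ and makes the $y_i$ independent. For $i\in H$, the density of $y_i$ is at most $\phi(y_i)(1+\varepsilon e^{y_i^2/2})$, where $\phi$ is the standard normal density. On $\mathcal E$, the product of the extra factors is at most $(1+2\varepsilon n^{1/4})^{|H|}\le2$. The conditional probability of $\mathcal E$ is therefore at most $2\,\mathbb P(e+u'\in\mathcal E\mid u')$.

The likelihood ratio of $\mathcal N(0,\Sigma_J)$ to $\mathcal N(0,\mathbb I)$ is $\Lambda(y)=\exp\{I(J)+\frac12y^TAy\}$. For fixed $u'$,
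$$
\mathbb E\,\Lambda(e+u')=\mathbb E_*\exp\big(u_J'^Ty_J-\tfrac12|u_J'|^2\big)=\exp\big(\tfrac12u'^TEu'\big).
$$
Markov's inequality now bounds $Q_\omega(T')$ by $Cn^{\eta/2}e^{-I(J)}$ plus a negligible term. Since $I(J)=O(\log n)$, the lemma follows. $\square$

### A.5 Lower bounds

**Lemma 4.** *The following hold with probability tending to one, with $C$ independent of $\eta$.*

*(a) For any sequence $\gamma^*$, $M(\Omega)\ge n^{-C}q_*$.*

*(b) If $I_n=O(\log n)$, then $M(\alpha\le1/2)\ge n^{-a_0/2-C\eta}r_n^{b_1}q_*$ and $B_n\ge n^{-C\eta}r_n^{b_1}q_*$.*

*(c) If $I_n=O(\log n)$, then $q_*\le n^\eta e^{I_n}$ and $M(\alpha>1/2)\ge n^{-a_1/2-C\eta}$. The last bound also holds under $Q_0$.*

**Proof:** For $\tau>0$, define
$$
\Gamma_\tau=\begin{cases}(0,\ r_n/\log^2n]&\text{if }\gamma^*\le r_n/\log^2n,\\ [(1-n^{-\tau})\gamma^*,\ \gamma^*]&\text{otherwise.}\end{cases}
$$
Let $\gamma\in\Gamma_\tau$ and $|k-k^*|\le n^{-\tau}$. By (K), each entry of $(k\mathbb I+R_\gamma)/(1+k)$ equals the corresponding entry of $\Sigma$ times $1+O(n^{-\tau}\log^4n)$, plus a negligible term. The diagonals agree, and the eigenvalues of $\Sigma$ are bounded below. Pinsker's inequality therefore gives, uniformly,
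$$
\|Q_{(0,k,\gamma)}-Q_*\|_{TV}\to0\qquad\text{if }\ n^{-\tau}\log^4n\,\|\Sigma-\mathbb I\|_F\to0. \tag{15}
$$

(a) Take $\tau=3$ and $\alpha\le n^{-2}$. Then (15) applies, and all the $\zeta_i$ equal $1$ with probability at least $1-1/n$. These parameters have prior mass at least $n^{-C}$, since $r_n\ge n^{-c_0}$. Apply (7).

(b) Take $\tau=\eta$. By Lemma 1, (15) applies, and the corresponding pairs $(k,\gamma)$ have prior mass at least $n^{-3\eta}r_n^{b_1}$. The argument of (7) gives the bound on $B_n$. For the other bound it suffices to show that
$$
\|Q_{(\alpha,k,\gamma)}-Q_{(0,k,\gamma)}\|_{TV}\to0\qquad\text{uniformly for }\alpha\le n^{-1/2-\eta}. \tag{16}
$$

Define $H$ from the whole design. Since $\alpha|H|\to0$, we may set $\zeta_i=1$ on $H$. Write $R=R_\gamma$. The row sums of $R-\mathbb I$ are bounded, and they are $O(n^{-1/10})$ outside $H$. So $\|R_{H^cH^c}-\mathbb I\|_{op}$ and $\|R_{H^cH}\|_{op}^2$ are both $O(n^{-1/10})$. As $v$ is bounded here,
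$$
\operatorname{Cov}(w_{H^c}\mid y_H)\succeq R_{H^cH^c}-vR_{H^cH}R_{HH^c}\succeq(1-t)\mathbb I,\qquad t=Cn^{-1/10}.
$$
We can thus write $w_{H^c}=\sqrt{1-t}\,w'+w''$, where $w'$ is standard Gaussian and independent of $(y_H,w'')$. The coordinates of $w''$ are centred Gaussian with variance $t$, so $|w''|_\infty\le1$ w.o.p.

Given $(y_H,w'')$, the remaining $y_i$ are independent, with laws
$$(1-\alpha)\,\mathcal N\big(\sqrt v\,w_i'',\ 1+v(1-t)\big)+\alpha\,\mathcal N(0,1).$$
When $|w_i''|\le1$, this law has $\chi^2$ divergence at most $C\alpha^2$ from its version with $\alpha=0$. For the product the divergence is at most $(1+C\alpha^2)^n-1\to0$. This proves (16).

(c) Let $\Lambda$ be as in Lemma 3, for the whole design. Then $\mathbb E_*[q_*(z)/\Lambda(y)]=1$ and $\log\Lambda=I_n+O_P(\sqrt{\log n})$. Markov's inequality gives the bound on $q_*$.

Let $\mathcal A=\{\varepsilon\le n^{-1/2-\eta},\ k\ge1/2,\ \gamma\ge1/2\}$. Condition (K) makes $K$ Hölder continuous at $0$. By Dudley's entropy bound, there is $C_1$ such that $\mathbb P(|w|_\infty\le C_1)\ge1/2$ throughout $\mathcal A$. Given such a $w$, the likelihood ratio of $y$ with respect to $\mathcal N(0,\mathbb I)$ is
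$$
Z=\prod_i(1+\varepsilon X_i),\qquad X_i=\exp(\sqrt v\,w_iy_i-vw_i^2/2)-1.
$$
Under $\mathcal N(0,\mathbb I)$, the $X_i$ are independent and centred, with bounded moments of each order. Burkholder's inequality for the martingale of partial products gives
$$\|Z-1\|_j^2\le C_jn\varepsilon^2\|Z\|_j^2\qquad(j\ge2).$$
Hence $\|Z-1\|_j\le C_j'n^{-\eta}$ for large $n$.

By Jensen's inequality, this bound survives conditioning on $z$ and averaging over $\omega\in\mathcal A$ and $|w|_\infty\le C_1$. So $M(\mathcal A)\ge\Pi(\mathcal A)/4$ w.o.p. under $Q_0$, and $\Pi(\mathcal A)\ge cn^{-a_1(1/2+\eta)}$. The bound transfers to $Q_*$, because $q_*$ is at most a fixed power of $n$ with $Q_*$-probability tending to one. $\square$

### A.6 Long correlation lengths

**Lemma 5.** *Let $\gamma^*/h_n\to\infty$ and $a,\beta\in(0,1)$. There is an event $T$ with $\liminf Q_*(T)\ge1-C\sqrt\beta$ such that $Q_\omega(T)$ is negligible, uniformly over $\alpha\ge a$.*

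**Proof:** For a vector $b$, put $\Delta b=(b_{2j}-b_{2j-1})_{j\le n/2}$, and let $\langle\cdot\rangle$ denote the average over $j$. Put $t^2=\langle(\Delta z)^2\rangle$. For constants $\xi_0$ and $\beta'$ chosen below, let $T$ be the event
$$
|z|_\infty\le\log n,\qquad t^2\le\frac2{1+\beta},\qquad\sup_{|\xi|\le\xi_0}\Big|\langle\cos(\xi\Delta z/t)\rangle-e^{-\xi^2/2}\Big|\le\beta'.
$$
Uniform continuity of $g$ gives $|\Delta G\hat\theta|_\infty=o(1)|y|/\sqrt n$.

*Under the truth.* Write $y=e+\sqrt v\,w$ with $v=1/k^*$. Since $h_n/\gamma^*\to0$, we have $\mathbb E\langle(\Delta w)^2\rangle\to0$. So the empirical law of $\Delta Py$ converges in probability to $\mathcal N(0,2)$, together with its second moment. Also
$$\hat\sigma^2=1+v|Pw|^2/n+o_P(1).$$
The first and third conditions therefore hold with probability tending to one. So does the second, outside the event $\{|Pw|^2<2\beta n\}$.

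We claim that $\mathbb E|Pw|^2\ge cn$. If $\gamma^*$ is below a small constant $\gamma_0$, then $\mathbb E|Pw|^2\ge n-d\|R_{\gamma^*}\|_F\ge n/2$, since $\mu$ has no atoms. Otherwise, (8) gives
$$\mathbb E|Pw|^2\ge\gamma_0^p\,\frac{(Pf_1)^TR_1Pf_1}{|Pf_1|^2}\ge cn,$$
with $f_1$ as in Lemma 2. A nonnegative quadratic form $X$ in centred Gaussian variables satisfies $\mathbb Ee^{-sX}\le(1+2s\mathbb EX)^{-1/2}$. Taking $s=1/(\beta n)$ gives $\mathbb P(|Pw|^2<2\beta n)\le C\sqrt\beta$.

*Under $\omega$ with $\alpha\ge a$.* All statements below hold on $T$, outside an event of negligible probability. Put $U^2=|u|^2/n$, $V^2=\langle(\Delta u)^2\rangle$ and $s^2=2+V^2$. We have
$$(\Delta u)_j^2\ge(1-\zeta_{2j})u_{2j-1}^2+(1-\zeta_{2j-1})u_{2j}^2.$$
Sum over $j$. Apply Hoeffding's inequality to each of the two sums, conditioning on $w$ and on the $\zeta_i$ of the other parity. The fluctuations are $O_\prec(|u|_\infty|u|)$, so (9) yields
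$$
V^2\ge aU^2-o(1). \tag{17}
$$
It follows that $|\Delta G\hat\theta|_\infty=o(s)$. Hence
$$\langle(\Delta Py)^2\rangle=(1+o(1))s^2,\qquad \langle(\Delta z/t-\Delta y/s)^2\rangle=o(1).$$
Since $\hat\sigma\le1+U+o(1)$, the second condition in $T$ forces $U\ge\beta/4$. By (17), $V^2/s^2\ge c_2$ for some $c_2=c_2(a,\beta)>0$.

Let $\varphi(\xi)=\langle\cos(\xi\Delta u/s)\rangle$. Given $u$, the entries of $\Delta e$ are i.i.d. $\mathcal N(0,2)$. Hoeffding's inequality on a fine grid of values of $\xi$ gives
$$\langle\cos(\xi\Delta y/s)\rangle=e^{-\xi^2/s^2}\varphi(\xi)+o(1)$$
uniformly for $|\xi|\le\xi_0$, both sides being Lipschitz in $\xi$ with bounded constants. The third condition in $T$ now implies
$$\varphi(\xi)\le e^{-c_2\xi^2/2}+e^{\xi_0^2/2}(\beta'+o(1)),\qquad|\xi|\le\xi_0.$$

Integrate against the triangular density on $[-\xi_0,\xi_0]$, whose Fourier transform is nonnegative and equals $1$ at $0$. A fraction at least $a^2/2$ of the pairs have $\zeta_{2j-1}=\zeta_{2j}=0$, and hence $(\Delta u)_j=0$. Therefore
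$$
\frac{a^2}2\le\frac{\sqrt{2\pi/c_2}}{\xi_0}+e^{\xi_0^2/2}(\beta'+o(1)).
$$
This is false if we choose $\xi_0$ large and then $\beta'$ small. So $Q_\omega(T)$ is negligible. $\square$

### A.7 Proof of Theorem 2

By Lemma 1(c), Lemmas 2 and 3 apply with $J$ the whole design. Part (a) follows from Lemma 2, (6) and Lemma 4(a).

For (b), combine Lemmas 2 and 3 with (6) and Markov's inequality. For any $D$, with probability tending to one,
$$
\frac{M(\mathcal A_0')}{q_*}\le n^{-a_0/2+C\eta}r_n^{b_1},\qquad
\frac{M(\mathcal A_1)}{q_*}\le n^{-a_1/2+C\eta}e^{-I_n},\qquad
\frac{M(\Omega\setminus(\mathcal A_0'\cup\mathcal A_1))}{q_*}\le n^{-D}, \tag{18}
$$
where $C$ does not depend on $\eta$. The same argument with $\alpha$ fixed at $0$ gives $B_n/q_*\le n^{C\eta}r_n^{b_1}$. With $\alpha$ fixed at $1$ it gives $1/q_*\le n^{2\eta}e^{-I_n}$.

Lemma 4 supplies the matching bounds in the other direction. Since $\eta$ is arbitrary, up to errors $o_P(\log n)$ we have
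$$
\log q_*=I_n,\qquad \log\frac{B_n}{q_*}=-b_1\log\frac1{r_n},
$$
$$
\log\frac{M(\alpha\le1/2)}{q_*}=-\frac{a_0}2\log n-b_1\log\frac1{r_n},\qquad
\log M(\alpha>1/2)=-\frac{a_1}2\log n.
$$
This proves (b).

For (c), (10) and (13) give $z^TAz=y^TAy+o_P(1)$ under both $Q_*$ and $Q_0$. The mean of $y^TAy$ is $0$ under the truth. Under $\mathcal N(0,\mathbb I)$ it is
$$\operatorname{tr}A=-\sum_j(t_j-1)^2/t_j\le-cI_n.$$
Both variances are $O(I_n)$, so Chebyshev's inequality gives a consistent test when $I_n\to\infty$.

The true law has Kullback–Leibler divergence $I_n$ from the member of $\mathfrak M_0$ with $\theta=\theta^*$ and $\lambda^2=\lambda^{*2}(1+1/k^*)$. By the Bretagnolle–Huber inequality, the two errors of any test sum to at least $e^{-I_n}/2$. $\square$

### A.8 Proof of Theorem 1

(a) Passing to subsequences, we may assume that one of three cases holds.

- If $I_n=O(\log n)$, apply Theorem 2(a) and (b).
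- Suppose $I_n/\log n\to\infty$ and $\gamma^*=O(h_n)$. By Lemma 1(b) and the bounded increments of $I(J)$, for any $D$ there is a sparse $J$ with $I(J)=D\log n+O(1)$. Lemmas 2 and 3 give $Q_*(T\cap T')\to1$ and $Q_\omega(T\cap T')\le n^{1-D}$ for all $\omega\notin\mathcal A_0$. For $D$ large, (6) and Lemma 4(a) yield $\Pi(\mathcal A_0\mid y)\to1$ in probability.
- If $\gamma^*/h_n\to\infty$, then Lemma 5, (6) and Lemma 4(a) give $\limsup\mathbb E_*\Pi(\alpha\ge a\mid y)\le C\sqrt\beta$. Let $\beta\to0$.

(b) The hypothesis implies $I_n=O(\log n)$, so Theorem 2 gives $\Pi(\mathcal A_1\mid y)\to1$ in probability.

For the statement on $\lambda$, restrict the integral (5) to $|s/\sqrt n-1|>\eta$, that is, to $|\hat\sigma/\lambda-1|>\eta$. Let $M'$ be the corresponding part of $M(\mathcal A_1)$. Because the integrand is the polar density of $Py$, the argument of (6) gives
$$
\mathbb E_*\big[\mathbf 1_{T'}M'/q_*\big]=\int_{\mathcal A_1}\mathbb P_\omega\big(T',\ |\hat\sigma-1|>\eta\big)\,d\Pi .
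$$
This is negligible by (14). By Lemma 4(a), the posterior of $\lambda/\hat\sigma$ concentrates at $1$. In the original units, (10) gives $\hat\sigma\to\lambda^*(1+1/k^*)^{1/2}$ in probability.

Finally, let the data come from $\mathfrak M_0$. Lemma 2 gives the first and third bounds in (18) with $q_*=1$. Together with Lemma 4(c), they show that, with probability tending to one,
$$\Pi(\Omega\setminus\mathcal A_1\mid y)\le n^{C\eta}e^{-L_n}+o(1).$$
For small $\eta$ this tends to zero. $\square$
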